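# Paying Forward: A Directional Derivative in $k$ Forward Passes Costs $1+1/k$ Times the Memory of Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only finetuning replaces backpropagation with directional derivatives of the loss. Forward-mode Auto-Differentiation (AD) computes such a derivative in one pass, but stores a tangent next to every activation. Finite differences store no tangent, but lose digits to cancellation. This paper asks how much memory the derivative itself requires. For smooth deep networks with $n$ activations per layer, we prove that computing it to $b$ bits in $k$ forward passes takes $(1+1/k+o(1))\,nb$ bits, for every fixed $k$. Computing the loss takes $(1+o(1))\,nb$ bits. The lower bound covers all randomized and adaptive algorithms, with unlimited computation inside each layer and free communication between passes. It holds even when a single weight is perturbed. Forward-mode AD, at factor $2$, and central differences, at factor $3/2$, are therefore the first two points of one optimal tradeoff. The proof shows that at some layer of a random network the passes must behave like the shares of a secret-sharing scheme, and that one share must be large.

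## 1 Introduction

Federated finetuning asks small devices to train large models, and the activations stored by backpropagation often do not fit. Forward-only methods instead draw a random perturbation of the weights and compute the derivative of the loss along it. This scalar, the Jacobian-vector product (`jvp`), yields an unbiased gradient estimate [2].

There are two common ways to obtain it. *Forward-mode AD* propagates each activation together with its tangent [4]. *Zero-order methods* such as MeZO [3] evaluate the loss at two nearby weight vectors and subtract. Spry [1] chooses the first, in order to avoid the truncation and round-off errors of the second. It pays for this choice: its measured activation memory is 1.54–1.96 times that of zero-order methods, although each client perturbs only a few layers. Its authors list this gap as a target for better implementations.

In this paper, we ask whether the gap is inherent. **At a given accuracy, how much more memory does a `jvp` need than inference, and how much of the excess can extra forward passes remove?**

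Many strategies are conceivable. Different passes could carry different coordinates of the tangent, different digits, or residues modulo different primes. Later passes could also correct the rounding errors of earlier ones. The usual argument for streaming lower bounds cannot exclude these strategies. It counts the bits that cross one cut of the network and divides by $k$. About $2nb$ bits suffice in total, so it proves at most $2nb/k$, which is already no more than the memory of inference when $k=2$.

We make the following contributions:

1. A lower bound of $(1+1/k-o(1))\,nb$ bits for every $k$-pass algorithm. Classical difference formulas match it, including the leading constant.
2. A proof that no fixed number of passes reduces the memory of inference to leading order, so that $1+1/k$ is the exact overhead of differentiation.
3. A proof that splitting the trainable weights among clients, as Spry does, cannot reduce this overhead in the worst case.
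4. A lower-bound method that follows every *subset* of the passes through the network and does not lose a factor $k$.

## 2 Forward Passes with Bounded Memory

This section defines the problem. Related work is discussed in Appendix A. Logarithms are to base 2.

**Networks.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. A network consists of layers $F_1,\dots,F_L:\mathbb B\times[-1,1]\to\mathbb B$ and a loss layer $F_{L+1}:\mathbb B\times[-1,1]\to[-1,1]$. Here $F_i(\cdot,t)$ is layer $i$ with its weights moved by $t$ times the perturbation. The input is fixed to $(1,\dots,1)/\sqrt n$, and the data batch is part of the layers. Composing the layers gives the loss $\varphi(t)$, and the `jvp` is $\varphi'(0)$.

For $\beta\ge2$, a network is *$\beta$-smooth* if every composition of consecutive layers, as a function of $(x,t)$, has derivatives of orders $1,\dots,k+1$ with operator norm at most $\beta$. It is *linear* if $F_i(x,t)=(W_i+tV_i)x$ with $\|W_i\|+\|V_i\|\le1$ for all $i\le L+1$. By the product rule, linear networks are $(L+2)^{k+1}$-smooth.

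**Algorithms.** A *$k$-pass algorithm with memory $S$* reads the same network $k$ times, in forward order. Pass $j$ starts from a fixed state and computes

$$s_{j,i}=\Phi_{j,i}\big(s_{j,i-1},\,F_i,\,Z_1,\dots,Z_{j-1}\big)\in\{0,1\}^S,\qquad i=1,\dots,L+1 .$$

Its last state $Z_j=s_{j,L+1}$ is its *report* to the server. The output is a function of $Z=(Z_1,\dots,Z_k)$. All these maps are arbitrary measurable functions and may use shared randomness. Only the state carried from one layer to the next is charged. Earlier reports are available to every layer for free.

The algorithm computes a quantity *to $b$ bits* on a class of networks if, on each network in the class, its error is at most $2^{-b}$ with probability at least $2/3$.

## 3 Trading the Tangent for Passes

The optimal algorithms are classical. For $k=1$, run Forward-mode AD and round both the activation and the tangent after each layer. For $k\ge2$, use a difference formula of order $k$, as follows.

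### 3.1 Choosing the Evaluation Points at the Server

Let $z_j=1/j$ for $j<k$ and $z_k=-2/(k(k-1))$, so that $\sum_j1/z_j=0$. Lagrange interpolation gives weights $\lambda_j$ such that

$$\sum_j\lambda_j\,p(z_j)=p'(0)\tag{1}$$

for all polynomials $p$ of degree below $k$. Both sides also vanish for $p(z)=\prod_j(z-z_j)$, so (1) holds up to degree $k$. This gain of one order is known as superconvergence [7]. For $k=2$ it gives the central difference.

The server picks a step $\eta$, assigns $t=\eta z_j$ to pass $j$, and outputs $\eta^{-1}\sum_j\lambda_jZ_j$.

### 3.2 Running a Pass at the Client

Pass $j$ is ordinary inference at $t=\eta z_j$. After each layer, the client truncates every coordinate toward zero to a multiple of $\rho/\sqrt n$. The truncation error of (1) is of order $\eta^k$, and the round-off error is of order $\rho/\eta$. This leads to $\eta\approx2^{-b/k}$ and $\rho\approx2^{-(1+1/k)b}$.

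## 4 Theoretical Analysis

We first bound the memory of these algorithms and then show that no algorithm does better. Throughout, $n\ge2$, $b\ge1$, and $C_k$ depends only on $k$. The proofs are in Appendix C.

**Theorem 4.1 (Upper Bound).** *On $\beta$-smooth networks, the algorithms of Section 3 compute the `jvp` to $b$ bits with memory*

$$S\le\Big(1+\frac1k\Big)nb+C_k\,n\log(\beta L).$$

*One pass computes the loss to $b$ bits with memory $nb+C_k\,n\log(\beta L)$.*

**Discussion.** These algorithms are deterministic, and their passes can run in parallel. The next theorem shows that randomness and adaptivity would not improve them.

**Theorem 4.2 (Lower Bound).** *Every $k$-pass algorithm that computes the `jvp` to $b$ bits on linear networks of width $n$ and depth $L$ has memory*

$$S\ \ge\ \Big(1+\frac1k\Big)nb-C_k\Big(\frac{nb}{L}+Lb+nL\log n\Big).$$

*For computing the loss $\varphi(0)$, the same bound holds with $1$ in place of $1+1/k$.*

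Identity layers can be added for free, so Theorem 4.2 may be applied at any smaller depth. Applying it at depth $\lfloor\min\{L,\sqrt n,\sqrt{b/\log n}\}\rfloor$ gives the following.

**Corollary 4.3 (Exact Overhead).** *Fix $k$. Let $n,L\to\infty$, with $\beta\ge(L+2)^{k+1}$ and $\log(n\beta)=o(b)$. On $\beta$-smooth networks, the optimal $k$-pass memory is $(1+1/k+o(1))\,nb$ for the `jvp` and $(1+o(1))\,nb$ for the loss.*

**Discussion.**

**(a)** *One pass.* The factor $2$ of Forward-mode AD cannot be removed by any encoding of the activation and the tangent.

**(b)** *Splitting the weights.* The bound persists when only one weight is perturbed. Given a linear network, add a coordinate $\tau$ and a first layer with output $(x_0,t)/\sqrt2$, where $x_0$ is the input. Replace layer $i$ by the frozen gated layer $(x,\tau)\mapsto((W_i+\tau V_i)x,\tau)$, and the loss layer by $(W_{L+1}+\tau V_{L+1})x$. Only one bias now depends on $t$, and the `jvp` is $\varphi'(0)/2$. Computing it to $b+1$ bits therefore needs the memory stated in Theorem 4.2.

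**(c)** *Depth.* The depth must grow with $k$. In a linear network, split the coordinates into $g$ groups and assign one pass to each sequence of groups. This takes $g^L$ passes and only about $2nb/g$ bits.

**(d)** *Idea of the proof.* Take Gaussian layers. Up to small errors, a set $J$ of passes can only lose information about the current activation and tangent as it moves forward. So there is a layer at which no set loses much. A Gaussian layer destroys hash-like information, and it mixes errors in the activation into the tangent. At that layer, the knowledge of each $J$ must therefore be described by a $2\times2$ precision matrix $Q_J$ with $\det Q_J\ge (Q_J)_{22}^2$. Now remove the passes one at a time. The last pass to remain pays once for each of the $b$ digits. Some removal loses at least $b/k$ digits of the tangent, and the determinant inequality makes that pass pay twice for those.

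## 5 Memory, Communication and Computation Costs

Table 1 lists the leading terms from Section 4. They are proved bounds, and we report no experiments.

| Method | Passes | Scalars sent | Memory for $b$ correct bits | Correct bits from $p$ bits per activation |
|---|---|---|---|---|
| Inference (loss only) | 1 | 1 | $nb$ | $p$ |
| Forward-mode AD | 1 | 1 | $2nb$ | $p/2$ |
| Central difference | 2 | 2 | $3nb/2$ | $2p/3$ |
| Formula (1) | $k$ | $k$ | $(1+1/k)\,nb$ | $kp/(k+1)$ |

*Table 1: Each row has optimal memory for its number of passes.*

At equal word length, Forward-mode AD is more accurate than central differences. At equal *memory*, the order is reversed once the precision is high enough.

## 6 Conclusion

On smooth deep networks, a directional derivative computed in $k$ forward passes costs $1+1/k$ times the memory of inference. The tangent of Forward-mode AD and the guard digits of finite differences are two ways of paying this cost. Neither a better encoding nor a finer split of the weights can lower it in the worst case.

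## A Related Work

**Memory of Forward-only Differentiation.** The factor $2$ is the standard upper bound for Forward-mode AD [4], and the overhead is measured in [1, 3]. The comparison in [5] assigns Forward-mode AD and zero-order methods the same memory up to constants. Moonwalk [6] saves memory in networks with surjective layer Jacobians. These works analyze particular algorithms. We know of no earlier lower bound that separates a `jvp` from inference when two or more passes are allowed.

**Finite Differences.** The balance between truncation and round-off behind Theorem 4.1 is classical [7, 8], and we claim no novelty for it. Oracle lower bounds such as [9] concern algorithms that see only noisy function values. They do not apply to algorithms that inspect the layers, such as Forward-mode AD.

**Streaming and Communication.** Multi-pass lower bounds usually weaken by at least a factor $k$, as in [10]. Matrix-vector chains over $\mathbb F_2$ on a line of players are studied in [11], with an entropy induction along the chain.

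**Tools.** Our proof borrows four ideas. Conditionally independent copies come from information inequalities [12], and successive orthogonalization of samples appears in memory bounds for regression [13]. Lemma C.2 is round elimination, as in pointer chasing [14]. Lemma C.3 is a Gaussian form of Lindsey's lemma [15]. Lemma C.5 applies the chain rule along nested coalitions, as in bounds for secret sharing [16, 17].

## B Limitations and Future Work

The result is a worst-case statement at high precision. It does not predict the exact ratios measured in [1], and training may tolerate a `jvp` with few correct bits. Our constant $C_k$ in Theorem 4.2 is exponential in $k$, so the tradeoff for $k$ comparable to $L$ remains open. The upper bound needs smoothness and does not count scratch space inside a layer. We do not know whether extra passes help for networks with kinks.

## C Proofs

Constants hidden in $O(\cdot)$ depend only on $k$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

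### C.1 Proof of Theorem 4.1

The truncation of Section 3.2 keeps a point in $\mathbb B$ and moves it by at most $\rho$. By comparing volumes, $\mathbb B$ contains at most $(7/\rho)^n$ grid points for $\rho\le1$. Each rounding changes the final loss by at most $\beta\rho$, so a pass has error at most $(L+1)\beta\rho$. This proves the claim about the loss.

For $k\ge2$, let $\lambda=\sum_j|\lambda_j|\ge1$. By (1) and Taylor's theorem, the output has error at most $\lambda\beta(\eta^k+(L+1)\rho/\eta)$. Take $\eta^k=2^{-b}/(2\lambda\beta)$ and $\rho=\eta^{k+1}/(L+1)$.

For $k=1$, take $\rho=2^{-b}/(3(L+1)\beta^2)$. Exact tangents have norm at most $\beta$. Rounding a pair $(x,\dot x)$ with $|\dot x|\le2\beta$ changes each later tangent by at most $\beta(1+2\beta)\rho+\beta\rho\le3\beta^2\rho$. By induction, every computed tangent is within $2^{-b}$ of the exact one, and so has norm at most $2\beta$. The state takes $n\log(7/\rho)+n\log(14\beta/\rho)+O(1)$ bits. ∎

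### C.2 Basics for the Lower Bound

**Parameters.** Set

$$\delta=4n\,6^L\,2^{-b},\qquad q=\log(1/\delta),\qquad \Delta=\frac{nq}{L}+Lq+nL\log n .$$

We may assume $L\ge2k$, $q\ge1$, and that $n/L$ exceeds a large constant, since otherwise Theorem 4.2 is trivial for large $C_k$. It suffices to prove $S\ge(1+1/k)nq-O(\Delta)$. We may therefore also assume $S\le2nq$.

**The random network.** A *Gaussian layer* is a pair $\Lambda=(A,B)$ of $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. It acts on $X=(x,\dot x)\in\mathbb R^{n\times2}$ by

$$\Lambda X=(Ax,\ A\dot x+Bx).$$

Its transpose $\Lambda^\top=(A^\top,B^\top)$ is also a Gaussian layer. For a $2\times2$ matrix $\Gamma\succeq0$, put $\Gamma^+=\Gamma+\operatorname{diag}(0,\Gamma_{11})$. For fixed $X$, the rows of $\Lambda X$ are independent Gaussians with covariance $(X^\top X/n)^+$. Note that

$$\det\Gamma^+=\det\Gamma+\Gamma_{11}^2.\tag{2}$$

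Draw independent Gaussian layers $\Lambda_1,\dots,\Lambda_L$ and a standard Gaussian $U_L=(u_L,\dot u_L)\in\mathbb R^{n\times2}$. Define

$$X_0=(\mathbf 1,0),\qquad X_i=\Lambda_iX_{i-1},\qquad U_{i-1}=\Lambda_i^\top U_i .$$

Then $\mathbb E|X_i|^2$ and $\mathbb E|U_i|^2$ are at most $n(L+2)$. With the pairing $[U,X]=\langle u,\dot x\rangle+\langle\dot u,x\rangle$, the number $y=[U_i,X_i]$ does not depend on $i$.

Give the algorithm the layers $(A_i+tB_i)/6$ and the loss layer $(u_L+t\dot u_L)^\top/(4\sqrt n)$. The `jvp` is $y/(4n6^L)$. By Gaussian concentration, the norm constraints fail with probability at most $(2L+2)e^{-n/2}\le0.01$. Extend the maps $\Phi_{j,i}$ arbitrarily to layers that violate them. After fixing the random coins, we have a deterministic algorithm and an estimate $\hat y(Z)$ with

$$\Pr\big[|y-\hat y|\le\delta\big]\ge0.65.\tag{3}$$

**Independence across a cut.** Call $(\Lambda_{>i},U_L)$ the *suffix* at cut $i$. Prescribing the reports $Z_{<j}$ and the states $s_{1,i},\dots,s_{j,i}$ imposes one condition on $\Lambda_{\le i}$ and a separate condition on the suffix. The two sides therefore stay independent under this conditioning. This remains true if we also condition on $Z_j$, or on $\Lambda_{<i}$.

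**Entropy at resolution $\delta$.** Let $G$ always denote a fresh standard Gaussian $n\times2$ matrix, and $h$ differential entropy. Define

$$\mathsf H(X\mid Y)=h(X+\delta G\mid Y)-h(\delta G)\ge0,\qquad \operatorname{vol}(\Sigma)=\tfrac12\log\det(I+\Sigma/\delta^2).$$

By data processing,

$$0\le\mathsf H(X\mid Y)-\mathsf H(X\mid Y,Y')\le I(X;Y'\mid Y).\tag{4}$$

Suppose that $\hat X$ is a function of $Y$ and $\mathbb E(X-\hat X)^\top(X-\hat X)\preceq n\Sigma$. Gaussians maximize entropy for a given covariance, so for every $P\succeq0$,

$$I(X;\,XP^{1/2}+G\mid Y)\le\tfrac n2\log\det(I+P\Sigma).\tag{5}$$

In particular, $\mathsf H(X\mid Y)\le n\operatorname{vol}(\Sigma)$.

Each of $|x_i|^2/n$ and $|u_i|^2/n$ is a product of at most $L+1$ independent $\chi^2_n/n$ variables, so its expected logarithm is $-O(L/n)$. Together with (2) and (5), this gives, for $1\le i\le L$,

$$\mathsf H(X_i)\le2nq+O(\Delta),\qquad \mathsf H(X_i\mid\Lambda_{<i})\ge2nq-O(\Delta),\qquad \mathsf H(U_i)\ge2nq-O(\Delta).\tag{6}$$

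### C.3 The Effect of One Gaussian Layer

The first lemma says that the uncertainty after a layer is at least the volume of an error ellipse before it.

**Lemma C.1.** *Let $(\Lambda,X,Y)$ be jointly distributed, where $\Lambda$ is a Gaussian layer and $\mathbb E|X|^2,\mathbb E|\Lambda X|^2\le n(L+2)$. Let $Y'$ be a function of $(Y,\Lambda)$ with $I(\Lambda;Y,Y')\le3kS$. Then there are an independent seed $R$, a discrete variable $N$, a symmetric matrix $\Sigma$ determined by $N$, and an estimate $\hat X$ determined by $(Y,\Lambda,R,N)$, such that:*

*(a) $H(N)=O(\Delta)$ and $\mathbb E\operatorname{tr}\Sigma=O(L)$;*

*(b) $(X-\hat X)^\top(X-\hat X)\preceq n\Sigma$;*

*(c) $\Sigma\succeq\delta^2I$ and $\det\Sigma\ge\Sigma_{11}^2$;*

*(d) $\mathsf H(\Lambda X\mid X,Y,Y')\ge n\,\mathbb E\operatorname{vol}(\Sigma)-I(\Lambda;X\mid Y)-O(\Delta)$.*

*Proof.* Use $R$ to draw $X^1,\dots,X^{L-1}$ independently from the law of $X$ given $(Y,\Lambda)$, and set $X^L=X$. Let $\mathcal V_l$ be the span of the columns of $X^1,\dots,X^{l-1}$. Project the columns of $X^l$ onto $\mathcal V_l^\perp$, and let $n\Gamma_l$ be their Gram matrix.

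The projection of $X$ onto $\mathcal V_L$ has at most $4L$ coordinates in the Gram–Schmidt basis. Round them to the nearest multiples of $\delta$ to obtain $\hat X$. Round the entries of $\Gamma_L+2\delta^2I$ to the nearest multiples of $\delta^2$ to obtain $\hat\Gamma$, so that

$$\Gamma_L+\delta^2I\preceq\hat\Gamma\preceq\Gamma_L+3\delta^2I .$$

Let $N$ list all the rounded values, and let $\Sigma=\hat\Gamma^+$.

The list $N$ consists of $O(L)$ integers, each with expected absolute value $O(n/\delta^2)$ and hence entropy $O(q+\log n)$. Also $\operatorname{tr}\Sigma\le2|X|^2/n+9\delta^2$. This proves (a). The rounding error of $\hat X$ has its columns in $\mathcal V_L$ and squared norm at most $L\delta^2\le n\delta^2$, which gives (b). Part (c) follows from (2).

For (d), let $\mathcal C=(Y,Y',X^1,\dots,X^L)$. The $X^l$ are independent given $(Y,\Lambda)$, so

$$I(\Lambda;\mathcal C)\le3kS+L\,I(\Lambda;X\mid Y).$$

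Let $\Xi_l=\Lambda X^l+\delta G_l$. Let $p$ be the conditional density that $\Xi=(\Xi_1,\dots,\Xi_L)$ would have given $\mathcal C$ if $\Lambda$ were independent of $\mathcal C$. Under that law, condition on $G_{<l}$ and on the restrictions of $A$ and $B$ to $\mathcal V_l$. These determine $\Xi_{<l}$, and they leave $\Xi_l$ with independent Gaussian rows of covariance $\Gamma_l^++\delta^2I$. Hence

$$p\le\prod_l(2\pi)^{-n}\det(\Gamma_l^++\delta^2I)^{-n/2}.$$

By data processing, the true conditional law of $\Xi$ has expected divergence at most $I(\Lambda;\mathcal C)$ from $p$. Using subadditivity for the first step,

$$L\,h(\Lambda X+\delta G\mid X,Y,Y')\ \ge\ h(\Xi\mid\mathcal C)\ \ge\ \sum_l\Big(n\log(2\pi\delta^2)+n\,\mathbb E\operatorname{vol}(\Gamma_l^+)\Big)-I(\Lambda;\mathcal C).$$

The $X^l$ are exchangeable, and projecting out a larger subspace decreases a Gram matrix. Therefore $\mathbb E\operatorname{vol}(\Gamma_l^+)\ge\mathbb E\operatorname{vol}(\Gamma_L^+)\ge\mathbb E\operatorname{vol}(\Sigma)-\log7$. Divide by $L$, subtract $h(\delta G)=n\log(2\pi e\delta^2)$, and use $S/L=O(\Delta)$. ∎

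### C.4 The Passes Jointly Know the Activation and the Tangent

For $J\subseteq[k]$, write $m_{J,i}=(s_{j,i})_{j\in J}$, and let $\Pi_i=(Z,m_{[k],i})$. We first show that $k$ passes cannot carry the backward vectors $U_i$ far from the output.

**Lemma C.2.** *For $1\le i\le L-k$, we have $\mathsf H(U_i\mid\Pi_i)\ge2nq-O(\Delta)$.*

*Proof.* Let $g_j(l)=\mathsf H(U_l\mid\Lambda_{\le l},Z_{\le j})$. Fix $j\ge1$ and $1\le l\le L$, and put

$$Y=(\Lambda_{<l},\,Z_{<j},\,s_{1,l},\dots,s_{j,l}).$$

Given $Y$, the layer $\Lambda_l$ is independent of the suffix at cut $l$. The report $Z_j$ is a function of $Y$ and that suffix. Hence

$$g_j(l-1)\ge\mathsf H(U_{l-1}\mid Y,\text{suffix})=\mathsf H(\Lambda_l^\top U_l\mid U_l,Y).$$

We have $I(\Lambda_l;Y)\le2kS$ and $I(\Lambda_l;U_l\mid Y)=0$. By Lemma C.1(d) with constant $Y'$, the right side is at least $n\,\mathbb E\operatorname{vol}(\Sigma)-O(\Delta)$. By parts (a) and (b), together with (4) and (5),

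$$n\,\mathbb E\operatorname{vol}(\Sigma)\ge\mathsf H(U_l\mid Y,\Lambda_l)-O(\Delta)=g_{j-1}(l)-O(\Delta).$$

Iterating gives $g_k(i)\ge g_0(i+k)-O(\Delta)$, and $g_0(i+k)=\mathsf H(U_{i+k})$ is bounded in (6). Finally, $\Pi_i$ is a function of $(\Lambda_{\le i},Z)$. ∎

**Lemma C.3.** *For $1\le i\le L-k$, there are sets $\mathcal S_\pi\subseteq\mathbb R^{n\times2}$ such that the event $\mathcal E_i=\{X_i\in\mathcal S_{\Pi_i}\}$ has probability at least $0.2$, and every random matrix $X$ with values in a single $\mathcal S_\pi$ has $\mathsf H(X)=O(\Delta)$.*

*Proof.* Let $\tilde U=U_i+\delta G$. Given $\Pi_i=\pi$, the matrices $X_i$ and $\tilde U$ are independent, with laws $\mu_\pi$ and $\nu_\pi$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n\times2}$. By Lemma C.2,

$$\mathbb E\,\mathrm{KL}(\nu_{\Pi_i}\|\gamma)\le2nq-\mathsf H(U_i\mid\Pi_i)+O(nL)=O(\Delta).$$

The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. So for some $\theta=O(\Delta)$, with probability at least $0.95$ we have $(d\nu_{\Pi_i}/d\gamma)(\tilde U)\le2^\theta$. Call such $\tilde U$ *typical*. Define

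$$f_\pi(X)=\int e^{-|X-X'|^2/(2n^2\delta^2)}\,d\mu_\pi(X'),\qquad \mathcal S_\pi=\{f_\pi>2^{-\theta-10}\}.$$

By (3), and since $\mathbb E|[G,X_i]|\le\sqrt{n(L+2)}$ and $n/L$ is large,

$$\mathbb E\cos\frac{[\tilde U,X_i]-\hat y}{n\delta}\ge0.29 .$$

Given $\pi$, the value $\hat y$ is fixed. By Cauchy–Schwarz, the contribution of typical $\tilde U$ and $X_i\notin\mathcal S_\pi$ has square at most

$$2^\theta\int\Big|\int_{\mathcal S_\pi^c}e^{\mathrm i[U,X]/(n\delta)}\,d\mu_\pi(X)\Big|^2d\gamma(U)\ \le\ 2^\theta\int_{\mathcal S_\pi^c}f_\pi\,d\mu_\pi\ \le\ 2^{-10}.$$

Thus $\Pr[\mathcal E_i]\ge0.29-0.05-2^{-5}\ge0.2$.

For the second claim, let $p$ be the density of $\mu_\pi*\mathcal N(0,2n^2\delta^2I)$. Then

$$p(X+\delta G)\ge(4\pi n^2\delta^2)^{-n}\,e^{-|G|^2/(2n^2)}\,f_\pi(X).$$

Entropy is at most cross-entropy with $p$, so $\mathsf H(X)\le\theta+O(n\log n)$ whenever $X$ takes values in $\mathcal S_\pi$. ∎

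### C.5 A Cut at Which All Knowledge Is Geometric

**Lemma C.4.** *There are random variables $X\in\mathbb R^{n\times2}$ and $m_1,\dots,m_k\in\{0,1\}^S$, and for each $J\subseteq[k]$ a fixed matrix $\Sigma_J=Q_J^{-1}$ and a function $\hat X_J$ of $m_J=(m_j)_{j\in J}$, such that:*

*(a) $(X-\hat X_J)^\top(X-\hat X_J)\preceq n\Sigma_J$ and $\mathsf H(X\mid m_J)\ge n\operatorname{vol}(\Sigma_J)-O(\Delta)$;*

*(b) $0\prec Q_J\preceq\delta^{-2}I$ and $\det Q_J\ge(Q_J)_{22}^2$;*

*(c) $Q_\emptyset\preceq2^{O(\Delta/n)}I$ and $Q_{[k]}\succeq2^{2q-O(\Delta/n)}I$.*

*Proof.* Let $\kappa_i=I(\Lambda_i;Z\mid\Lambda_{<i})$, so that $\sum_i\kappa_i\le kS$. Let $\psi_J(i)=\mathsf H(X_i\mid Z,m_{J,i})$.

Fix $1\le i\le L-k$. For each $J$, apply Lemma C.1 with

$$\Lambda=\Lambda_{i+1},\qquad X=X_i,\qquad Y=(Z,m_{J,i}),\qquad Y'=m_{J,i+1}.$$

Here $Y'$ is a function of $(Y,\Lambda)$ because a pass does not see the intermediate states of other passes. Since $(X,Y)$ is a function of $(\Lambda_{\le i},Z)$, we have $I(\Lambda;X\mid Y)\le\kappa_{i+1}$. We obtain $R_J,N_J,\Sigma_J,\hat X_J$, with independent seeds. Set

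$$\Omega=\big(Z,\ \Lambda_{i+1},\ (R_J,N_J)_{J\subseteq[k]},\ \mathbf 1_{\mathcal E_i}\big).$$

Given $\Omega=\omega$, each $\Sigma_J$ is fixed and $\hat X_J$ is a function of $m_{J,i}$. By (5), the deficit

$$d_J(\omega)=n\operatorname{vol}(\Sigma_J)-\mathsf H(X_i\mid m_{J,i},\Omega=\omega)$$

is nonnegative. By (4) and Lemma C.1(a),

$$\mathsf H(X_i\mid m_{J,i},\Omega)\ge\psi_J(i)-\kappa_{i+1}-O(\Delta).\tag{7}$$

By Lemma C.1(d), $n\,\mathbb E\operatorname{vol}(\Sigma_J)\le\psi_J(i+1)+\kappa_{i+1}+O(\Delta)$. Therefore

$$\mathbb E\,d_J\le\psi_J(i+1)-\psi_J(i)+2\kappa_{i+1}+O(\Delta).$$

The differences telescope over $i$, and $0\le\psi_J\le2nq+O(\Delta)$ by (6). There are $L-k\ge L/2$ cuts, so at one of them

$$\kappa_i+\kappa_{i+1}+\sum_J\mathbb E\,d_J=O(\Delta).$$

Fix this $i$. By (4) and (6), $\psi_\emptyset(i)\ge\mathsf H(X_i\mid\Lambda_{<i})-\kappa_i\ge2nq-O(\Delta)$. Then (7) and $d_\emptyset\ge0$ give $\mathbb E\operatorname{vol}(\Sigma_\emptyset)\ge2q-O(\Delta/n)$. Considering the two eigenvalues of any $\Sigma\succeq\delta^2I$ shows that

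$$\tfrac12\log_+\|\Sigma^{-1}\|\le2q+1-\operatorname{vol}(\Sigma)+\log(1+\operatorname{tr}\Sigma).$$

Hence $\mathbb E\log_+\|Q_\emptyset\|=O(\Delta/n)$.

By Markov's inequality, $\sum_Jd_J+n\log_+\|Q_\emptyset\|=O(\Delta)$ with probability at least $0.9$. Since $\Pr[\mathcal E_i]\ge0.2$, this bound holds for some $\omega$ at which $\mathcal E_i$ occurs. Let $(X,m_1,\dots,m_k)$ have the law of $(X_i,s_{1,i},\dots,s_{k,i})$ given that $\omega$.

Part (a) and the bound on $Q_\emptyset$ are now immediate. Part (b) is Lemma C.1(c), since $Q_{22}=\Sigma_{11}/\det\Sigma$. Finally, $\mathsf H(X\mid m_{[k]})=O(\Delta)$ by Lemma C.3. So (a) gives $\operatorname{vol}(\Sigma_{[k]})=O(\Delta/n)$, which implies the bound on $Q_{[k]}$. ∎

### C.6 One Pass Must Hold a Large Share

We work with the objects of Lemma C.4. A *chain* is a sequence $[k]=J_0\supset J_1\supset\dots\supset J_k=\emptyset$ that drops one pass at each step. Let $j^*$ be the last pass dropped, and define

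$$E_r=Q_{J_r\setminus\{j^*\}}+Q_{J_{r+1}},\qquad T_r=\det\big(I+E_r^{-1}Q_{J_r}\big),\qquad 0\le r<k .$$

**Lemma C.5.** *For every chain, $S\ge\frac n2\sum_r\log T_r-O(\Delta)$.*

*Proof.* Call $XP^{1/2}+G$ an observation of precision $P$, and let $\mathcal I_J(P)=I(X;XP^{1/2}+G\mid m_J)$. Independent observations of precisions $P$ and $P'$ are equivalent to one of precision $P+P'$. We claim that for $0\preceq P\preceq P'\preceq\delta^{-2}I$,

$$-O(\Delta)\ \le\ \mathcal I_J(P')-\mathcal I_J(P)-\frac n2\log\frac{\det(Q_J+P')}{\det(Q_J+P)}\ \le\ 0.\tag{8}$$

Given an observation $\mathcal O$ of precision $P$, estimate $X$ by $(\hat X_JQ_J+\mathcal OP^{1/2})(Q_J+P)^{-1}$. The error is

$$\big((X-\hat X_J)Q_J-GP^{1/2}\big)(Q_J+P)^{-1},$$

and its expected Gram matrix is at most $n(Q_J+P)^{-1}$. Applying (5) to a further observation of precision $P'-P$ proves the upper bound in (8).

For the lower bound, consider the middle expression of (8) on the three intervals $[0,P]$, $[P,P']$ and $[P',\delta^{-2}I]$. Each value is nonpositive. Their sum is $\mathsf H(X\mid m_J)-n\operatorname{vol}(\Sigma_J)\ge-O(\Delta)$. This proves (8).

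If $J'\subseteq J$, then $\mathcal I_J(Q_{J'})\le\mathcal I_{J'}(Q_{J'})\le n$. So (8) gives $\log\det(I+Q_J^{-1}Q_{J'})=O(\Delta/n)$, and hence

$$Q_{J'}\preceq2^{O(\Delta/n)}Q_J.\tag{9}$$

Take independent observations $\mathcal O_r$ of precision $Q_{J_r}/k$ for $0\le r<k$. Put $P_r=\sum_{r\le l<k}Q_{J_l}/k\preceq\delta^{-2}I$ and $J_r'=J_r\setminus\{j^*\}$. The sets $J_r'$ grow as $r$ decreases, so the chain rule gives

$$S\ge H(m_{j^*})\ge\sum_rI\big(m_{j^*};\mathcal O_r\mid m_{J_r'},\mathcal O_{>r}\big).$$

Given $X$, the observation $\mathcal O_r$ is independent of all the other variables. The $r$-th term therefore equals

$$\big[\mathcal I_{J_r'}(P_r)-\mathcal I_{J_r'}(P_{r+1})\big]-\big[\mathcal I_{J_r}(P_r)-\mathcal I_{J_r}(P_{r+1})\big].$$

By (8), the second bracket is at most $n$, and the first is at least

$$\tfrac n2\log\det\big(I+(Q_{J_r'}+P_{r+1})^{-1}Q_{J_r}/k\big)-O(\Delta).$$

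By (9), $Q_{J_r'}+P_{r+1}\preceq2^{O(\Delta/n)}E_r$. So the first bracket is at least $\frac n2\log T_r-O(\Delta)$. ∎

Write $a_J=(Q_J)_{11}$ and $c_J=(Q_J)_{22}$.

**Lemma C.6.** *Some chain satisfies*

$$\prod_rT_r\ \ge\ 2^{-k-1}\,\frac{c_{[k]}}{a_\emptyset}\Big(\frac{c_{[k]}}{c_\emptyset}\Big)^{1/k}.$$

*Proof.* The number $T_r$ is at least the largest eigenvalue of $E_r^{-1}Q_{J_r}$, and at least its determinant. Rayleigh quotients and Lemma C.4(b) give

$$T_r\ge\max\Big\{\frac{a_{J_r}}{(E_r)_{11}},\ \frac{c_{J_r}}{(E_r)_{22}},\ \frac{c_{J_r}^2}{(E_r)_{11}(E_r)_{22}}\Big\}.$$

First build a chain by always dropping the pass that leaves the largest $c_J$. Its $k$ ratios $c_{J_r}/c_{J_{r+1}}$ have product $c_{[k]}/c_\emptyset$. So at some step $\ell$,

$$\frac{c_{J_\ell}}{c^*}\ge\Big(\frac{c_{[k]}}{c_\emptyset}\Big)^{1/k},\qquad\text{where } c^*=\max_{j\in J_\ell}c_{J_\ell\setminus\{j\}} .$$

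Keep $J_0,\dots,J_\ell$. From there on, always drop the pass that leaves the largest $a_J$. At every step, both $J_r\setminus\{j^*\}$ and $J_{r+1}$ are among the candidates. Consequently,

$$T_r\ge\frac{c_{J_r}}{2c_{J_{r+1}}}\quad(r<\ell),\qquad T_\ell\ge\frac{c_{J_\ell}^2}{4\,a_{J_{\ell+1}}c^*},\qquad T_r\ge\frac{a_{J_r}}{2a_{J_{r+1}}}\quad(r>\ell).$$

The product of these bounds is $2^{-k-1}(c_{[k]}/a_\emptyset)(c_{J_\ell}/c^*)$. ∎

### C.7 Proof of Theorem 4.2

By Lemma C.4(c), $\log c_{[k]}\ge2q-O(\Delta/n)$, while $\log a_\emptyset$ and $\log c_\emptyset$ are at most $O(\Delta/n)$. Lemmas C.5 and C.6 then give

$$S\ge\Big(1+\frac1k\Big)nq-O(\Delta).$$

Since $b-O(L+\log n)\le q\le b$, this is the bound for the `jvp`.

For the loss, set all $B_i$ and $\dot u_L$ to zero, delete the second column of every $X$ and $U$, and use $y=\langle u_i,x_i\rangle$. Lemmas C.1–C.5 hold with the same proofs, with $\Gamma^+=\Gamma$ and with full entropy $nq$ in place of $2nq$. The $Q_J$ are now scalars, and the determinant inequality is omitted. Always dropping the pass that leaves the largest $Q_J$ gives $T_r\ge Q_{J_r}/(2Q_{J_{r+1}})$. Hence $\prod_rT_r\ge2^{-k}Q_{[k]}/Q_\emptyset\ge2^{2q-O(\Delta/n)}$, and $S\ge nq-O(\Delta)$. ∎
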